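\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}

\title{A Short Proof of Linear Convergence for Policy Optimization\\ over General State and Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy mirror descent (PMD) and policy dual averaging (PDA) converge linearly on discounted Markov decision processes with general state and action spaces. Ju and Lan proved this by a separate argument for each method, using visitation measures and repeated appeals to strong convexity. We derive both theorems, with all their terms and constants, from one inequality for a step of policy iteration with an arbitrary nonnegative penalty. Its proof takes a few lines and uses only the Bellman equation of a fixed policy. Once its minimum is subtracted, the objective of such a step is again a penalty. PDA passes this penalty to the next step, and PMD passes on a lower bound for it. The same inequality recovers the sublinear rates of the nonconvex case, shows that the linear rate of PDA in value needs no convexity, and gives a linear rate at every state.
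\end{abstract}

\section{Introduction}

In a discounted Markov decision process (MDP), an agent repeatedly observes a state, chooses an action and pays a cost. A policy prescribes the action at each state, and one seeks a policy of least expected discounted cost. Policy iteration \cite{Howard,Puterman} replaces the current policy by one that minimizes its advantage function. Each step multiplies the optimality gap by at most the discount factor $\gamma$, and the proof of this fact is very short.

Methods for reinforcement learning usually take more cautious steps. Policy mirror descent (PMD) penalizes the distance from the current policy. Its linear convergence on finite MDPs was established by Lan \cite{Lan} and Xiao \cite{Xiao}. Ju and Lan \cite{JL} extended PMD to general state and action spaces and introduced policy dual averaging (PDA), which minimizes a regularized sum of all past advantage functions. Their main result is that, with exact policy evaluation and convex advantage functions, both methods converge to the optimal value at the rate $\gamma^k$ \cite[Theorems 3.3 and 4.3]{JL}.

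The proof in \cite{JL} has six preparatory results. It begins with the performance difference lemma \cite{KL}, proved by expanding trajectories and stated through visitation measures, and with a stationary form of that lemma. Each method then receives its own three-point lemma and its own descent proposition. The three-point inequality is invoked in two places for PMD and in three for PDA, and the two analyses are presented as substantially different.

For finite MDPs, several later papers argue with Bellman operators. Johnson, Pike-Burke and Rebeschini \cite{JPR} avoid the performance difference lemma for PMD with adaptive stepsizes. Liu, Li and Wei \cite{LLW} and Jia and Lan \cite{JiaLan} study variants that replace policy evaluation by one Bellman update. Nanda and Chen \cite{NC}, whose viewpoint is closest to ours, write PDA as a smoothed policy iteration applied to an average of past action-value functions. Each of these analyses combines a monotonicity lemma with a separate error recursion, both tailored to its algorithm. Their conclusions also differ from the two theorems of \cite{JL}.

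This paper makes two contributions. The first is a proof of both theorems from a single inequality, Lemma~\ref{lem:step}. We view an iteration as a step of policy iteration with a penalty $G\ge0$, and we keep the exact remainder $G^+$, which is the objective minus its minimum. Since $G$ is arbitrary, it can hold the whole history of PDA, so that PDA needs no analysis of its own. The proof has no visitation measures, no smoothed operators and no descent argument specific to a method. Convexity enters once for each method, to bound the remainder from below by a Bregman distance. Every step is proved here.

The second contribution consists of what the shorter proof gives for free. The rate of PDA in value holds without any convexity. The bounds for the nonconvex case \cite[Theorems 3.4 and 4.5]{JL} follow at once, the second without its factor $(1-\gamma)^{-1}$. Both methods also converge linearly at every state. We do not revisit the separate results of \cite{JL} on function approximation.

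The tools we use are classical. Identity \eqref{eq:id} is the linear equation that the performance difference lemma solves; see the proof of \cite[Lemma 1]{Xiao}. The supremum argument in Lemma~\ref{lem:step} is that of the policy improvement theorem. That improvement survives a penalty vanishing at the current policy is the basis of mirror learning \cite{Kuba}. The statewise recursion \eqref{eq:pmd-step} has a counterpart for value iterates in \cite[(3.7)]{JiaLan}. Telescoping the remainders is a form of the be-the-leader argument \cite{KV,McMahan}, and common treatments of mirror descent and dual averaging are known in convex optimization \cite{McMahan,JKM}. What we add is the formulation of Lemma~\ref{lem:step} and the reduction of both theorems to it.

Section~\ref{sec:problem} describes the problem and proves the one-step inequality. Sections~\ref{sec:pmd} and~\ref{sec:pda} apply it to PMD and PDA. Section~\ref{sec:sup} gives the bound at every state, and Section~\ref{sec:end} concludes.

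\subsection{Notation and Terminology}

The state space $\cS$ is a Borel space, and the action space $\cA\subseteq\mathbb R^n$ is closed and convex. A policy is a measurable map $\pi:\cS\to\cA$. A convex function $\omega:\cA\to\mathbb R$ defines the Bregman distance
\[
D(x,a):=\omega(a)-\omega(x)-\langle\nabla\omega(x),a-x\rangle\ge0 .
\]
For policies $\pi,\sigma$ and a function $F$ on $\cS\times\cA$, we write $F[\sigma]$ for the function $s\mapsto F(s,\sigma(s))$, and $D(\pi,\sigma)$ for $s\mapsto D(\pi(s),\sigma(s))$. Relations between functions hold pointwise. A policy $\pi$ \emph{minimizes} $F$ if $\pi(s)$ minimizes $F(s,\cdot)$ over $\cA$ for every $s$.

As in \cite{JL}, the algorithms are taken to be well defined: each iterate $\pi_t$ exists and is measurable, and $\omega$ is differentiable at each $\pi_t(s)$. Weights $\gamma^{-t}$ presuppose $\gamma>0$.

\section{Problem of Interest}\label{sec:problem}

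\subsection{Markov Decision Processes}

Let $\cP(\cdot\mid s,a)$ be a transition kernel and let $\gamma\in[0,1)$. The cost of one step is a bounded measurable function $r(s,a)=c(s,a)+h^a(s)$, where $h$ is a regularizer. For a policy $\sigma$, put $(P^\sigma v)(s):=\int v(s')\,\cP(ds'\mid s,\sigma(s))$. The value function $V^\sigma:=\sum_{t\ge0}(\gamma P^\sigma)^t r[\sigma]$ is bounded and satisfies the Bellman equation $r[\sigma]=(I-\gamma P^\sigma)V^\sigma$.

The advantage function of a policy $\pi$ is\footnote{In \cite{JL} this is written $\psi^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)+h^a(s)-h^{\pi(s)}(s)$. We read $Q^\pi(s,a)=c(s,a)+h^{\pi(s)}(s)+\gamma\int V^\pi(s')\,\cP(ds'\mid s,a)$, as do the proof of Lemma 2.1 and the finite-action formula in that paper. Its first definition of $Q^\pi$ has $h^a(s)$ in place of $h^{\pi(s)}(s)$. Taken literally, that would count the regularizer twice, and with a single state the methods would minimize $c+2h$.}
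\[
\psi^\pi(s,a):=r(s,a)+\gamma\int V^\pi(s')\,\cP(ds'\mid s,a)-V^\pi(s).
\]
Setting $a=\sigma(s)$ and substituting the Bellman equation for $r[\sigma]$ gives
\begin{equation}\label{eq:id}
\psi^\pi[\sigma]=(I-\gamma P^\sigma)(V^\sigma-V^\pi).
\end{equation}
In particular, $\psi^\pi[\pi]=0$.

Following \cite{JL}, let $\pi^*$ be an optimal policy, so that $V^{\pi^*}\le V^\pi$ for all $\pi$, and let $\nu^*$ be a stationary distribution of $P^*:=P^{\pi^*}$. The objective and the mean distance are
\[
f(\pi):=\int V^\pi\,d\nu^*,\qquad \cD(\pi,\sigma):=\int D(\pi,\sigma)\,d\nu^* .
\]
For a sequence of policies $\pi_t$, write $u_t:=V^{\pi_t}-V^{\pi^*}\ge0$ and $\Delta_t:=f(\pi_t)-f(\pi^*)$. By stationarity,
\begin{equation}\label{eq:stat}
\int(u_{t+1}-\gamma P^*u_t)\,d\nu^*=\Delta_{t+1}-\gamma\Delta_t .
\end{equation}

\subsection{Policy Iteration with a Penalty}

The next lemma contains all that we need to know about MDPs. It involves no convexity.

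\begin{lemma}\label{lem:step}
Let $\pi$ be a policy, let $\beta>0$, and let $G:\cS\times\cA\to[0,\infty)$ satisfy $G[\pi]\le\varepsilon$ for a constant $\varepsilon$. Suppose that the policy $\pi^+$ minimizes $\Phi:=\beta\psi^\pi+G$, and put $G^+:=\Phi-\Phi[\pi^+]\ge0$. Then for every policy $\sigma$,
\begin{equation}\label{eq:step}
\beta\big\{V^{\pi^+}-V^\sigma-\gamma P^\sigma(V^\pi-V^\sigma)\big\}
\le G[\sigma]-G^+[\sigma]-G[\pi^+]+\frac{\gamma\varepsilon}{1-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w:=\beta(V^{\pi^+}-V^\pi)$, a bounded function. By \eqref{eq:id} and the choice of $\pi^+$,
\[
w-\gamma P^{\pi^+}w=\beta\psi^\pi[\pi^+]\le\Phi[\pi^+]\le\Phi[\pi]=G[\pi]\le\varepsilon .
\]
Hence $\sup w\le\varepsilon+\gamma\sup w$, so $w\le\varepsilon/(1-\gamma)$. The first equality above and the definition of $G^+$ now give
\[
w-\frac{\gamma\varepsilon}{1-\gamma}\le\beta\psi^\pi[\pi^+]=\beta\psi^\pi[\sigma]+G[\sigma]-G^+[\sigma]-G[\pi^+].
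\]
By \eqref{eq:id}, $w-\beta\psi^\pi[\sigma]$ is the left side of \eqref{eq:step}.
\end{proof}

The linear rates come from the choice $\sigma=\pi^*$. For the nonconvex case we take $\sigma=\pi$ and $\varepsilon=0$. Then $G[\pi^+]+G^+[\pi]=-\beta\psi^\pi[\pi^+]$, and \eqref{eq:step} reads
\begin{equation}\label{eq:descent}
0\le\frac{G[\pi^+]+G^+[\pi]}{\beta}=-\psi^\pi[\pi^+]\le V^\pi-V^{\pi^+}.
\end{equation}

\section{Policy Mirror Descent}\label{sec:pmd}

Given $\pi_0$ and stepsizes $\eta_t>0$, PMD computes
\[
\pi_{t+1}(s)\in\argmin_{a\in\cA}\big\{\eta_t\psi^{\pi_t}(s,a)+D(\pi_t(s),a)\big\},\qquad s\in\cS .
\]
Unless stated otherwise, we assume from now on that for some $\mu_d\in\mathbb R$,
\begin{equation}\label{eq:curv}
\psi^\pi(s,\cdot)-\mu_d\,\omega\quad\text{is convex for all $\pi$ and $s$.}
\end{equation}
The assumptions of \cite{JL} make $h^{(\cdot)}(s)-\mu_h\omega$ and $Q^\pi(s,\cdot)+\mu_Q\omega$ convex, so they give \eqref{eq:curv} with $\mu_d=\mu_h-\mu_Q$. We use convexity only through the following standard fact, a form of the three-point inequality of Chen and Teboulle \cite{CT}.

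\begin{lemma}\label{lem:growth}
Let $x$ minimize $\phi:\cA\to\mathbb R$, and let $\omega$ be differentiable at $x$. If $g:=\phi-m\omega$ is convex, then $\phi(a)-\phi(x)\ge mD(x,a)$ for all $a\in\cA$.
\end{lemma}

\begin{proof}
For $\tau\in(0,1]$ and $x_\tau:=x+\tau(a-x)$,
\[
0\le\frac{\phi(x_\tau)-\phi(x)}{\tau}\le g(a)-g(x)+m\,\frac{\omega(x_\tau)-\omega(x)}{\tau}.
\]
As $\tau\downarrow0$, the right side tends to $\phi(a)-\phi(x)-mD(x,a)$.
\end{proof}

The first half of the main result is \cite[Theorem 3.3]{JL}.

\begin{theorem}\label{thm:pmd}
If $\mu_d\ge0$, then for all $k\ge1$ the PMD iterates satisfy
\begin{equation}\label{eq:pmd}
\sum_{t=0}^{k-1}\eta_t(\Delta_{t+1}-\gamma\Delta_t)+(1+\mu_d\eta_{k-1})\,\cD(\pi_k,\pi^*)\le\cD(\pi_0,\pi^*).
\end{equation}
For $\eta_t=\gamma^{-t}$ this gives
\[
\Delta_k+(\mu_d+\gamma^{k-1})\,\cD(\pi_k,\pi^*)\le\gamma^k\Delta_0+\gamma^{k-1}\cD(\pi_0,\pi^*).
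\]
\end{theorem}

\begin{proof}
Iteration $t$ is the step of Lemma~\ref{lem:step} with $\beta=\eta_t$, $G(s,a)=D(\pi_t(s),a)$ and $\varepsilon=0$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:pmd-rem}
G^+(s,a)\ge(1+\mu_d\eta_t)\,D(\pi_{t+1}(s),a).
\end{equation}
Thus \eqref{eq:step} with $\sigma=\pi^*$ yields
\begin{equation}\label{eq:pmd-step}
\eta_t(u_{t+1}-\gamma P^*u_t)\le D(\pi_t,\pi^*)-(1+\mu_d\eta_t)\,D(\pi_{t+1},\pi^*).
\end{equation}
Sum over $t<k$, using $\mu_d\ge0$, and then integrate by \eqref{eq:stat} to get \eqref{eq:pmd}. For $\eta_t=\gamma^{-t}$ the sum in \eqref{eq:pmd} equals $\gamma^{1-k}\Delta_k-\gamma\Delta_0$, and we multiply by $\gamma^{k-1}$.
\end{proof}

The same penalty gives \cite[Theorem 3.4]{JL}, which covers $\mu_d<0$.

\begin{theorem}\label{thm:pmd-nc}
Let $\mu_d<0$ and $\eta_t\equiv1/(2|\mu_d|)$. For every $k\ge1$ and $s\in\cS$ there is an index $t<k$ such that, at the state $s$,
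\[
0\le|\mu_d|\big\{2D(\pi_t,\pi_{t+1})+D(\pi_{t+1},\pi_t)\big\}\le-\psi^{\pi_t}[\pi_{t+1}]\le u_0/k .
\]
\end{theorem}

\begin{proof}
The bound \eqref{eq:pmd-rem} holds for either sign of $\mu_d$. Together with \eqref{eq:descent} it gives the middle inequality for every $t$. Also by \eqref{eq:descent}, the $k$ terms $-\psi^{\pi_t}[\pi_{t+1}]$ sum to at most $u_0-u_k\le u_0$. Take the one that is smallest at $s$.
\end{proof}

\section{Policy Dual Averaging}\label{sec:pda}

Given $\pi_0$, weights $\beta_t>0$ and parameters $0\le\lambda_{-1}\le\lambda_0\le\lambda_1\le\cdots$, PDA takes $\pi_{t+1}$ to be a policy that minimizes
\[
\Psi_t(s,a):=\sum_{j=0}^t\beta_j\psi^{\pi_j}(s,a)+\lambda_tD(\pi_0(s),a).
\]
For $t=-1$ the sum is empty, and $\pi_0$ minimizes $\Psi_{-1}$. Put
\[
\mu_t:=\mu_d\sum_{j=0}^t\beta_j+\lambda_t\quad(t\ge-1),\qquad \bar D_0:=\sup_{s,a}D(\pi_0(s),a).
\]
By \eqref{eq:curv}, $\Psi_t(s,\cdot)-\mu_t\omega$ is convex. If $\lambda_t$ is constant, all terms below that contain $\bar D_0$ are read as zero. Otherwise we take $\bar D_0$ to be finite, since \eqref{eq:pda} is trivial when its right side is infinite.

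The second half of the main result is \cite[Theorem 4.3]{JL}. It is stated there with $\lambda_k\cD(\pi_0,\pi^*)$ in place of $\lambda_{k-1}\cD(\pi_0,\pi^*)$, which is slightly weaker.

\begin{theorem}\label{thm:pda}
If $\mu_t\ge0$ for all $t$, then for all $k\ge1$ the PDA iterates satisfy
\begin{multline}\label{eq:pda}
\sum_{t=0}^{k-1}\beta_t(\Delta_{t+1}-\gamma\Delta_t)+\mu_{k-1}\cD(\pi_k,\pi^*)+\sum_{t=0}^{k-1}\mu_{t-1}\cD(\pi_t,\pi_{t+1})\\
\le\lambda_{k-1}\cD(\pi_0,\pi^*)+\frac{\gamma(\lambda_{k-1}-\lambda_{-1})}{1-\gamma}\bar D_0 .
\end{multline}
For $\mu_d\ge0$, $\beta_t=\gamma^{-t}$ and $\lambda_t\equiv\lambda\ge0$ this gives
\[
\Delta_k+\Big(\frac{1-\gamma^k}{1-\gamma}\,\mu_d+\lambda\gamma^{k-1}\Big)\cD(\pi_k,\pi^*)\le\gamma^k\Delta_0+\lambda\gamma^{k-1}\cD(\pi_0,\pi^*).
\]
\end{theorem}

\begin{proof}
Let $R_t:=\Psi_{t-1}-\Psi_{t-1}[\pi_t]\ge0$, and take the penalty
\[
G(s,a):=R_t(s,a)+(\lambda_t-\lambda_{t-1})D(\pi_0(s),a).
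\]
Then $\beta_t\psi^{\pi_t}+G$ differs from $\Psi_t$ by a function of $s$ alone. So iteration $t$ is the step of Lemma~\ref{lem:step} with $\beta=\beta_t$, $\varepsilon=(\lambda_t-\lambda_{t-1})\bar D_0$ and $G^+=R_{t+1}$. Sum \eqref{eq:step} with $\sigma=\pi^*$ over $t<k$. Since $G\ge R_t$ and $R_0[\pi^*]=\lambda_{-1}D(\pi_0,\pi^*)$, we get
\begin{equation}\label{eq:pda-sum}
\sum_{t=0}^{k-1}\beta_t(u_{t+1}-\gamma P^*u_t)+R_k[\pi^*]+\sum_{t=0}^{k-1}R_t[\pi_{t+1}]
\le\lambda_{k-1}D(\pi_0,\pi^*)+\frac{\gamma(\lambda_{k-1}-\lambda_{-1})}{1-\gamma}\bar D_0 .
\end{equation}
By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:pda-rem}
R_t(s,a)\ge\mu_{t-1}D(\pi_t(s),a).
\end{equation}
Insert this in \eqref{eq:pda-sum} and integrate by \eqref{eq:stat} to get \eqref{eq:pda}. In the special case, the first sum in \eqref{eq:pda} equals $\gamma^{1-k}\Delta_k-\gamma\Delta_0$. Drop the second sum, multiply by $\gamma^{k-1}$, and use $\gamma^{k-1}\sum_{j<k}\gamma^{-j}=(1-\gamma^k)/(1-\gamma)$.
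\end{proof}

No convexity was used to reach \eqref{eq:pda-sum}. Dropping the nonnegative terms in $R$ there, we find for $\beta_t=\gamma^{-t}$ and $\lambda_t\equiv\lambda$ that
\[
\Delta_k\le\gamma^k\Delta_0+\lambda\gamma^{k-1}\cD(\pi_0,\pi^*)
\]
even when \eqref{eq:curv} fails, provided the subproblems are solved globally. For PDA, convexity serves only to make the subproblems tractable and to bound distances between policies.

We turn to the counterpart of Theorem~\ref{thm:pmd-nc}.

\begin{theorem}\label{thm:pda-nc}
Let $k\ge1$, let $\lambda_t$ be constant, and suppose that $\mu_t\ge0$ for $t<k$. For every $s\in\cS$ there is an index $t<k$ such that, at the state $s$,
\[
0\le\frac{\mu_{t-1}}{\beta_t}D(\pi_t,\pi_{t+1})+\frac{\mu_t}{\beta_t}D(\pi_{t+1},\pi_t)\le-\psi^{\pi_t}[\pi_{t+1}]\le u_0/k .
\]
\end{theorem}

\begin{proof}
Here $G=R_t$, $G^+=R_{t+1}$ and $\varepsilon=0$. Repeat the proof of Theorem~\ref{thm:pmd-nc} with \eqref{eq:pda-rem} in place of \eqref{eq:pmd-rem}.
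\end{proof}

In \cite[Theorem 4.5]{JL} one has $\mu_d<0$, $\beta_t=t+1$ and $\lambda_t\equiv k(k+1)|\mu_d|$, so that $\mu_t\ge k(k+1)|\mu_d|/2$ for $t<k$. The upper bound there is $2u_0/((1-\gamma)(k+1))$. This is at least $u_0/k$, so Theorem~\ref{thm:pda-nc} contains that result.

\section{Convergence at Every State}\label{sec:sup}

The distribution $\nu^*$ entered the proofs only in the final integration. Taking a supremum instead gives a bound that needs no stationary distribution. Nothing above depends on this section.

\begin{corollary}
Let $0<\theta<1$. Run PDA with $\beta_t=\theta^{-t}$ and $\lambda_t\equiv\lambda$, or, if $\mu_d\ge0$, run PMD with $\eta_t=\theta^{-t}$ and put $\lambda:=1$. Let $C:=\|u_0+(\lambda/\theta)D(\pi_0,\pi^*)\|_\infty$. Then
\[
\|V^{\pi_k}-V^{\pi^*}\|_\infty\le C\sum_{j=0}^k\gamma^{k-j}\theta^j .
\]
The right side is $C(k+1)\gamma^k$ if $\theta=\gamma$, and at most $C\gamma^{k+1}/(\gamma-\theta)$ if $\theta<\gamma$.
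\end{corollary}

\begin{proof}
By \eqref{eq:pda-sum}, or by summing \eqref{eq:pmd-step}, we have $\sum_{t<k}\theta^{-t}(u_{t+1}-\gamma P^*u_t)\le\lambda D(\pi_0,\pi^*)$. Put $U_k:=\sum_{t=0}^k\theta^{k-t}u_t\ge u_k$. Multiplying by $\theta^{k-1}$ gives $U_k\le\gamma P^*U_{k-1}+\theta^kC$. Since $U_0\le C$, induction bounds $\|U_k\|_\infty$ as claimed.
\end{proof}

Linear rates at every state are known for finite MDPs. They are obtained with adaptive stepsizes in \cite{JPR} and with stepsizes that increase in epochs in \cite{JL2}; see also \cite{CLSW} for a regularized variant. For PDA with weights growing like $\theta^{-t}$, the contraction factor in \cite{NC} is $1-(1-\gamma)(1-\theta)$. The corollary has the factor $\max\{\gamma,\theta\}$, which is smaller when $\gamma>0$.

\section{Concluding Remarks}\label{sec:end}

Policy iteration, PMD and PDA all repeat the step of Lemma~\ref{lem:step}. They differ in how much of the remainder $G^+$ becomes the next penalty. Policy iteration keeps none of it, PDA keeps all of it, and PMD with $\mu_d\ge0$ keeps a Bregman distance that lies below it. In each case the terms $G[\pi^*]-G^+[\pi^*]$ in \eqref{eq:step} telescope, and this is why the three methods share the rate $\gamma$. The lemma uses exact advantage functions. We have not examined whether it also shortens the analysis under function approximation.

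\end{document}
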